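# Selfish Jamming in the Symmetric Gaussian Interference Channel: The Approximate Nash Secrecy Region under Weak and Moderately Weak Interference

Claude

*Autonomous unpublished manuscript*

**Abstract.** In cooperative jamming, each user of a two-user interference channel protects the other's confidential message. We ask how far this cooperation can go when either user may switch to any code that raises its own secure rate. For the symmetric Gaussian channel with $\mathrm{INR}=\mathrm{SNR}^{\alpha}$ and $1/2\le\alpha<1$, we determine the whole region of secure generalized degrees of freedom attained by Nash equilibria with tolerance $o(\log \mathrm{SNR})$. It is an explicit polygon, equal to the square $[\alpha-\frac12,1-\alpha]^2$ under weak interference. The best equilibrium reaches the cooperative sum optimum. The worst follows a sawtooth in $\alpha$ and gives both users zero exactly when $1/(1-\alpha)$ is an even integer. For fixed $\alpha$, the rate gap and the tolerance are $O(\sqrt{\log \mathrm{SNR}})$, and both are bounded if $\alpha$ is rational. For the corresponding linear deterministic channel the result is exact.

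## I. Introduction

Structured jamming can raise the secure rates of the interference channel far above those of the Gaussian schemes in [2]. He and Yener [3] obtained positive secure degrees of freedom with it, and Xie and Ulukus [4] found the two-user optimum $2/3$ for almost all gains. Babaheidarian, Salimi and Papadimitratos [1] proposed a finite-SNR lattice scheme for the weak and moderately weak regimes, and observed that it makes two unconnected transmitters cooperate. After work on the deterministic model [6], Chen [5] determined the optimal secure sum generalized degrees of freedom (GDoF) for symmetric link strengths and almost all channel coefficients.

These schemes assume that both users obey the design. A user gains nothing by protecting the other's message, however, and may gain by using that message as cover for its own. Without secrecy, Berry and Tse [7] studied such incentives by treating codes as strategies. They showed that the Nash region is the capacity region intersected with a box, exactly for deterministic channels and approximately for Gaussian ones. With secrecy, Yates, Tse and Li [8] raised the question of trust between the users. The closest work is by Xie and Ulukus [9], who solved secrecy games on the one-sided binary deterministic channel. Other studies optimize powers or covariances under Gaussian signaling [10], [11]. To our knowledge, the Nash region over all codes was not known when each user interferes with the other.

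We determine this region for symmetric gains in both regimes of [1], up to the gap stated above. The converse shows that every equilibrium fills the signal space of both receivers, and then bounds each user's rate through the entropy of the other's input at different resolutions. The matching scheme uses linear codes when the other user is to receive more than $1-\alpha$ GDoF. Otherwise it uses layered random codes with which no deviation can align.

Section II defines the game and Section III states the results. Sections IV and V prove achievability and the converse for the deterministic channel. Section VI transfers both to the Gaussian channel, and Section VII concludes.

## II. Problem Statement

We use the model of [1] with symmetric gains:
$$
\mathbf y_1=\mathbf x_1+g\mathbf x_2+\mathbf z_1,\qquad 
\mathbf y_2=\mathbf x_2+g\mathbf x_1+\mathbf z_2,\qquad g=P^{-(1-\alpha)/2}. \tag{1}
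$$
The vectors have length $N$, the noises are independent standard Gaussian, and $\|\mathbf x_\ell\|^2\le NP$. The *weak* regime is $1/2\le\alpha<2/3$ and the *moderately weak* regime is $2/3\le\alpha<1$. Logarithms are natural.

User $\ell$ has a uniform message $W_\ell$, a stochastic encoder and a decoder. The two users' messages and randomness are independent. Codes are public, and an encoder shares its randomness with nobody.

**Definition 1 (Best response).** Let user 2 repeat a fixed code independently over consecutive blocks. User 1 then faces a blockwise memoryless wiretap channel with receiver $\mathbf y_1$ and eavesdropper $\mathbf y_2$. Its secrecy capacity per channel use, under the power constraint, is the *best-response rate* $B_1$. The rate $B_2$ is defined symmetrically.

A deviating user may thus use any code, and need not preserve the other user's reliability or secrecy.

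**Definition 2 (Nash pairs).** Following [7], [9], a pair $(R_1,R_2)$ is *$\eta$-Nash* if for every $\epsilon>0$ there are two codes of a common length $N>1/\epsilon$ such that:

- their rates are within $\epsilon$ of $R_1,R_2$, and their error probabilities are at most $\epsilon$;
- $I(W_1;\mathbf y_2)\le N\epsilon$ and $I(W_2;\mathbf y_1)\le N\epsilon$;
- $B_\ell\le R_\ell+\eta+\epsilon$ for $\ell=1,2$.

The *Nash GDoF region* consists of the limits of $(R_1,R_2)/(\frac12\log P)$ over $\eta$-Nash pairs, as $P\to\infty$ with $\eta=o(\log P)$.

Best responses and Nash pairs are defined in the same way, without a power constraint, for the linear deterministic channel [12]
$$
Y_1=X_1+SX_2,\qquad Y_2=X_2+SX_1. \tag{2}
$$
Here $X_\ell\in\mathbb F_p^a$ has $a$ *levels* and $p$ is prime. The shift $S$ moves level $k$ to level $k+b$, discards the last $b$ levels, and puts zeros in the first $b$.

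## III. Main Results

For $0\le\rho\le1$, define a continuous staircase on $[0,\infty)$ by
$$
G_\rho(2k+s)=k(1+\rho)+\min\{s,1+\rho\},\qquad k=0,1,\dots,\quad 0\le s\le2 .
$$
For real $n\ge2$, put
$$
L(n)=\frac{\operatorname{dist}(n,2\mathbb Z)}{\lceil n/2\rceil},
$$
$$
U_n(\rho)=\begin{cases}
\max\big\{1,\ \min[\,G_\rho(n-2),\ G_\rho(n+1)-2,\ \tfrac12G_\rho(n+1)\,]\big\},&0\le\rho\le1,\\[2pt]
\max\big\{1,\ \min[\,n-2,\ \tfrac12(n+2-\rho)\,]\big\},&\rho\ge1 .
\end{cases}
$$
Both functions are 1-Lipschitz in $n$. As a function of $\rho$, $U_n$ is Lipschitz, nondecreasing on $[0,1]$ and nonincreasing on $[1,\infty)$. Let $\mathcal N(n)$ be the set of $(r_1,r_2)$ with
$$
L(n)\le r_1\le U_n(r_2),\qquad L(n)\le r_2\le U_n(r_1). \tag{3}
$$

**Theorem 1.** Fix $1/2\le\alpha<1$ and put $n=1/(1-\alpha)$. Let $\Gamma=1$ if $\alpha$ is rational, and $\Gamma=\sqrt{\log P}$ otherwise. There is a constant $c=c(\alpha)$ such that, for channel (1) and all sufficiently large $P$:

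(a) For every $\eta\ge0$ and every $\eta$-Nash pair, the numbers $r_\ell=R_\ell/\log(1/g)$ satisfy (3) to within $c(\eta+\Gamma)/\log P$.

(b) For every $(r_1,r_2)\in\mathcal N(n)$, some $c\Gamma$-Nash pair satisfies $|R_\ell-r_\ell\log(1/g)|\le c\Gamma$ for $\ell=1,2$.

In particular, the Nash GDoF region is $(1-\alpha)\,\mathcal N(n)$.

**Theorem 2.** For channel (2) with $a\ge2b>0$, the set of $0$-Nash pairs is exactly $(b\log p)\,\mathcal N(a/b)$.

**Corollary 1.** For $1/2\le\alpha\le2/3$, the Nash GDoF region is $[\alpha-\frac12,\,1-\alpha]^2$.

**Corollary 2.** For $1/2\le\alpha<1$, the smallest equilibrium GDoF of a user is $(1-\alpha)L(n)$, and both users can be held to it at once. It vanishes exactly at $\alpha=\frac12,\frac34,\frac56,\dots$.

Both follow by evaluating (3).

**Corollary 3.** The largest equilibrium sum GDoF is
$$
\begin{cases}2(1-\alpha),&1/2\le\alpha\le2/3,\\ 2(2\alpha-1),&2/3\le\alpha\le3/4,\\ 2(1-2\alpha/3),&3/4\le\alpha<1.\end{cases}
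$$
No reliable and secure codes, in equilibrium or not, do better.

These are Chen's values for cooperating users [5], so the optimum can be made self-enforcing. They are attained in (3) at $r_1=r_2=\max\{1,\min[n-2,(n+2)/3]\}$. The upper bound for all codes follows from (13) and Lemma 4 below.

**Remark 1.** The box description of [7] fails under secrecy. At $\alpha=4/5$, the vertices of $\mathcal N(5)$ are $(\frac13,\frac13)$, $(2,\frac13)$, $(3,1)$, $(\frac73,\frac73)$ and their mirror images. The point $(3,\frac13)$ is securely achievable and lies in the bounding box, but it is not an equilibrium.

## IV. Achievability Scheme

Sections IV and V concern channel (2), with $n=a/b\ge2$. We let each level carry an element of a finite $\mathbb F_p$-space $\mathbb V$. For $N$ channel uses, $\mathbb V=\mathbb F_p^N$. In these two sections, entropies are taken to base $Q=|\mathbb V|^b$.

A *depth* is a number $t\in\{0,1/b,\dots,n\}$. We write $X[t]$ for the first $bt$ levels of $X$, and take it to be empty for $t\le0$. Thus $H(X[t])\le t$, the variable $SX$ is equivalent to $X[n-1]$, and $Y_\ell[1]=X_\ell[1]$.

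By the Csiszár–Körner theorem [14], the normalized best-response rate against an input $X$ is
$$
\beta(X)=\sup_{(A,T)}\big[I(A;T+SX)-I(A;X+ST)\big], \tag{4}
$$
where the finite-valued auxiliary $A$ and the input $T$ are jointly independent of $X$. Since $\beta$ is a capacity, its normalized value is the same for a block of independent copies of $X$.

Let $\operatorname{cp}(X)$ be the probability that two independent copies of $X$ agree. Then $H(X)\ge-\log_Q\operatorname{cp}(X)$. In this section $o(1)$ refers to $|\mathbb V|\to\infty$ with $p,a,b$ fixed.

Fix $(r_1,r_2)\in\mathcal N(n)$ and write $L=L(n)$. The input of user 1 is designed from the *other* user's rate $r_2$. We describe $X_1$ and the message of user 2. The remaining half is symmetric.

### A. Codebook construction

For $L\le\rho\le1$ and $0\le t\le n+1$, set
$$
\bar G_\rho(t)=G_\rho(n+1)-G_0(n+1-t),\qquad \Phi_\rho(t)=\min\{G_\rho(t),\bar G_\rho(t)\},
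$$
and put $\Phi_\rho(t)=0$ for $t<0$.

**Lemma 1.** The function $\Phi_\rho$ is nondecreasing and 1-Lipschitz, and:

(a) $\Phi_\rho(t)=t$ on $[0,1]$, $\Phi_\rho(2)=1+\rho$, and $\Phi_\rho$ has slope one on $[n,n+1]$.

(b) $\Phi_\rho(n)=G_\rho(n+1)-1$ and $\Phi_\rho(n-2)=\min\{G_\rho(n-2),G_\rho(n+1)-2\}$.

(c) $1\le\Phi_\rho(t+1)-\Phi_\rho(t-1)\le1+\rho$ for $0\le t\le n$.

(d) $\Phi_\rho(t)+\Phi_\sigma(t-1)\ge t+\rho$ for $2\le t\le n$ and $L\le\sigma\le1$.

*Proof.* Both $G_\rho$ and $\bar G_\rho$ are nondecreasing and 1-Lipschitz. Write $n=2k+\theta$ with $0<\theta\le2$. If $\theta\le1$, then $L=\theta/(k+1)$ and
$$\bar G_L(1)=(k+1)(1+L)-(k+\theta)=1.$$
If $\theta\ge1$, then $L=(2-\theta)/(k+1)$ and
$$\bar G_L(1)=(k+1)(1+L)+\theta-1-(k+1)=1.$$
Hence $\bar G_\rho(t)\ge t$ on $[0,1]$. Also $\bar G_\rho(2)\ge G_\rho(n+1)-G_\rho(n-1)=1+\rho$. On $[n,n+1]$, $\bar G_\rho$ has slope one and ends at $G_\rho(n+1)$, so it is the smaller function there. This proves (a), and (b) follows by substitution.

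For $t\le1$, (c) follows from (a). For $t\ge1$, note that $G_\rho$ and $\bar G_\rho$ increase by $1+\rho$ and $1$, respectively, over any interval of length two. The increase of their minimum lies between these values.

For (d), we have $\Phi_\sigma\ge\Phi_L$, and $\Phi_\rho(t)\ge\Phi_L(t)+\rho-L$ for $t\ge2$. So we may take $\rho=\sigma=L$. By (a) and (c), $\Phi_L\ge G_0$. Moreover, $G_0(s)+G_0(s-1)=s$ for $s\ge1$, and $G_L(s)\ge G_0(s)+L$ for $s\ge1+L$.

These facts prove (d) if $\Phi_L(t)=G_L(t)$, or if $\Phi_L(t-1)=G_L(t-1)$ with $t-1\ge1+L$. If $\Phi_L(t-1)=G_L(t-1)$ with $t-1<1+L$, that term equals $t-1$, and $\Phi_L(t)\ge1+L$ suffices. In the remaining case both terms are values of $\bar G_L$. The function $\bar G_L(t)+\bar G_L(t-1)-t$ is constant, and it is at least $L$ at $t=2$. ∎

**Random layers, for $r_2\le1$.** Put $F_1=\Phi_{r_2}$. For $k=1,\dots,a$, draw a list of $\lceil Q^{F_1(k/b)-F_1((k-1)/b)}\rceil$ independent uniform elements of the subgroup of $\mathbb V^a$ whose first $k-1$ levels vanish. With the lists fixed, $X_1$ is the sum of one independent uniform selection from each list. Only the first $bt$ lists affect $X_1[t]$, so
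$$
H(X_1[t])\le F_1(t)+o(1). \tag{5}
$$
The next lemma applies, layer by layer, the familiar fact that random sets have small Fourier coefficients (see [15]).

**Lemma 2.** The lists can be chosen so that, uniformly over all $T$ independent of $X_1$,
$$
\operatorname{cp}(X_1+T)\le Q^{o(1)}\sum_t Q^{t-n-F_1(t)}\operatorname{cp}(T[t]), \tag{6}
$$
$$
\operatorname{cp}(SX_1+T)\le Q^{o(1)}\sum_t Q^{t-n-F_1(t-1)}\operatorname{cp}(T[t]), \tag{7}
$$
where the sums run over all depths. Also, at every depth,
$$
\operatorname{cp}(X_1[t])\le Q^{-F_1(t)+o(1)}. \tag{8}
$$

*Proof.* Say that a character $\chi$ of $\mathbb V^a$ has depth $t$ if the last level on which it depends is $bt$. The trivial character has depth zero.

For $k\le bt$, the average of $\chi$ over list $k$ is a mean of independent centered variables of modulus one. By Hoeffding's inequality and a union bound over the $Q^n$ characters, we can choose lists for which every such average has squared modulus at most $O(\log Q)$ divided by the list size. Multiplying over the lists gives
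$$|\mathbb E\chi(X_1)|^2\le Q^{-F_1(t)+o(1)}.$$
Parseval's identity gives
$$
\operatorname{cp}(X_1+T)=Q^{-n}\sum_\chi|\mathbb E\chi(X_1)|^2|\mathbb E\chi(T)|^2,\qquad
\sum_{\operatorname{depth}\chi\le t}|\mathbb E\chi(T)|^2=Q^t\operatorname{cp}(T[t]).
$$
Grouping characters by depth proves (6). It also proves (7), because $\chi\circ S$ has depth $\max\{t-1,0\}$. Finally, $\operatorname{cp}(X_1[t])\le Q^{-t+o(1)}\sum_{s\le t}Q^{s-F_1(s)}$. This gives (8), since $s-F_1(s)$ is nondecreasing. ∎

**A linear code, for $r_2>1$.** Here (3) forces $r_2\le n-2$. Put $d=r_2-1$. Let $M_2$ be a uniformly random $\mathbb F_p$-linear map from $\mathbb V^a$ to a space of size $Q^{d+o(1)}$. Take $X_1$ uniform on $\ker(M_2S)$, and put
$$
F_1(t)=\min\{t,\ \max(t,n-1)-d\}.
$$
Thus $F_1(t)=\min\{t,n-r_2\}$ for $t\le n-1$, and $F_1(n)=n+1-r_2$.

Bound (8) holds here too. Indeed, $\operatorname{cp}(X_1[t])$ is the fraction of kernel elements with $X[t]=0$. The kernel has at least $Q^{n-d-o(1)}$ elements. Of the $Q^{n-t}$ arrays with $X[t]=0$, exactly $Q^{n-\max(t,n-1)}$ satisfy $SX=0$. Each of the others lies in the kernel with probability $Q^{-d+o(1)}$. Markov's inequality now gives (8) with probability tending to one.

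The input $X_2$ and its function $F_2$ are built independently from $r_1$ in the same way. In all cases $F_1(1)=F_2(1)=1$.

### B. Encoding

Define
$$
K_2=\begin{cases}X_2[1],&r_2\le1,\\ (X_2[1],\,M_2X_2),&r_2>1.\end{cases}
$$
The message is a hash of a block of independent copies of $K_2$. To send a given message, the encoder samples a block of copies of $X_2$ conditioned on that hash value. If the value has probability zero, it sends an arbitrary block. The hash is chosen in part D.

### C. Decoding

We have $Y_2[1]=X_2[1]$. If $r_2>1$, then also $M_2Y_2=M_2X_2$, because $M_2SX_1=0$. Receiver 2 therefore computes each copy of $K_2$ and applies the hash.

### D. Analysis of security

We show that
$$
H(K_2\mid Y_1)\ge r_2-o(1). \tag{9}
$$

*Case $r_2\le1$.* Apply (6) to $T=SX_2$ conditioned on $K_2=\kappa$, multiply by $\Pr(K_2=\kappa)^2$, and sum over $\kappa$. This gives
$$
\operatorname{cp}(K_2,Y_1)\le Q^{o(1)}\sum_tQ^{t-n-F_1(t)}\operatorname{cp}\big(X_2[\max\{1,t-1\}]\big).
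$$
Since $H(Y_1)\le n$, by (8) for $X_2$ it suffices to check that
$$
F_1(t)+F_2(\max\{1,t-1\})\ge t+r_2\quad\text{at every depth }t.
$$
For $t\le2$, this follows from $F_1(2)=1+r_2$ and the Lipschitz property. For $t\ge2$ and $r_1\le1$, it is Lemma 1(d).

For $t\ge2$ and $r_1>1$, we have $F_2(t-1)=\min\{t-1,n-r_1\}$. The first alternative suffices because $F_1(t)\ge1+r_2$. For the second, (3) and Lemma 1(b) give $F_1(n)\ge r_1+1$. Hence $F_1(t)\ge r_1+1-(n-t)$, which suffices since $r_2\le1$.

*Case $r_2>1$.* First,
$$
F_2(n-2)\ge r_2=1+d,\qquad F_2(n)\ge2r_2-1=1+2d. \tag{10}
$$
If $r_1\le1$, this follows from (3) and Lemma 1(b). If $r_1>1$, then (3) gives $r_1,r_2\le n-2$ and $r_1+2r_2\le n+2$. These imply $r_1+r_2\le n$, and (10) follows from the formula for $F_2$.

Let $E$ be the difference of two independent copies of $X_2$. If $S^2E\ne0$, then $E$ and $S^2E$ are linearly independent, because $S$ is nilpotent. So $M_2$ annihilates both with probability $Q^{-2d+o(1)}$. If $S^2E=0$ and $E\ne0$, then $E[n-2]=0$, and $M_2E=0$ with probability $Q^{-d+o(1)}$. Therefore
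$$
\mathbb E_{M_2}\operatorname{cp}(K_2,M_2S^2X_2)\le Q^{o(1)}\big[Q^{-2d}\operatorname{cp}(X_2[1])+Q^{-d}\operatorname{cp}(X_2[n-2])+\operatorname{cp}(X_2)\big].
$$
By (8) and (10), this is at most $Q^{-1-2d+o(1)}$. By Markov's inequality we can fix the random maps so that this bound, its counterpart for the other user, and (8) all hold.

Given $X_2$, the output $Y_1$ is uniform on the coset of $\ker(M_2S)$ labeled by $M_2S^2X_2$. Hence
$$
H(K_2\mid Y_1)=H(K_2\mid M_2S^2X_2)\ge(1+2d)-d-o(1),
$$
which proves (9).

*Choice of the hash.* Take $B$ independent copies, with $B\to\infty$. Since $K_2$ takes at most $Q^n$ values, $-\log_Q\Pr(K_2\mid Y_1)$ has bounded variance. By (9) and Chebyshev's inequality, its sum over the copies exceeds $B(r_2-\epsilon/2)$ with probability tending to one.

Privacy amplification by universal hashing [16] therefore gives a hash of normalized rate $(r_2-\epsilon)^+-o(1)$ that is within total variation $o(1)$ of being uniform and independent of receiver 1's outputs. Making both messages exactly uniform, as in part B, changes the joint law by $o(1)$ in total variation. The leakage per channel use thus tends to zero.

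### E. Analysis of deviations

**Lemma 3.** $\beta(X_1)\le r_2+o(1)$.

*Proof.* If $r_2>1$, then (8) gives $I(A;T+SX_1)\le n-H(SX_1)\le r_2+o(1)$.

Now let $r_2\le1$. We claim that, uniformly over all laws of $T$,
$$
-o(1)\le H(X_1+ST)-H(T+SX_1)\le r_2+o(1). \tag{11}
$$
Applying the left inequality to $T$, and the right one to $T$ given each value of $A$, bounds (4) as required.

To prove (11), let $J_t=\lfloor-\log_2P_{T[t]}(T[t])\rfloor$, and let $J$ collect these integers over all depths. Each $J_t$ is nonnegative with mean $O(\log Q)$. So $H(J)=o(1)$ in base $Q$, and conditioning on $J$ changes both entropies in (11) by $o(1)$.

Fix a value $j$ of probability $\pi_j$, and put $\tau(t)=H(T[t]\mid J=j)$. Given $J=j$, the variable $T[t]$ takes at most $2^{j_t+1}$ values, each with probability at most $2^{-j_t}/\pi_j$. Its collision probability is therefore at most $(2/\pi_j)Q^{-\tau(t)}$. Up to an error of $\log_Q(2/\pi_j)+o(1)$, we obtain
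$$
H(T+SX_1\mid J=j)=\min_t\,[F_1(t-1)+\tau(t)+n-t],
$$
$$
H(X_1+ST\mid J=j)=\min_s\,[F_1(s)+\tau(s-1)+n-s].
$$
The lower bounds come from (7) and (6). The upper bounds come from subadditivity and (5). The error averages to $H(J)+o(1)=o(1)$.

In the second minimum, all terms with $s\le1$ are equal. Admitting $n<s\le n+1$ does not lower it, since $F_1$ has slope one there. Substituting $s=t+1$, it equals
$$\min_t\,[F_1(t+1)-1+\tau(t)+n-t].$$
By Lemma 1(c), each of these terms exceeds the corresponding term of the first minimum by an amount in $[0,r_2]$. Averaging over $j$ proves (11). ∎

The actual input block is within total variation $o(1)$ of independent copies of $X_1$. By continuity of entropy, this changes each normalized entropy in (4) by $o(1)$, uniformly in $(A,T)$. So Lemma 3 holds for the actual code, which proves achievability in Theorem 2.

## V. Converse

Let $(W_1,X_1)$ and $(W_2,X_2)$ be independent, and let $r_1,r_2,\gamma\ge0$. Suppose that
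$$
|I(W_\ell;Y_\ell)-r_\ell|\le\gamma,\qquad I(W_\ell;Y_{3-\ell})\le\gamma,\qquad \beta(X_{3-\ell})\le r_\ell+\gamma
$$
for $\ell=1,2$. We prove (3) to within $O(\gamma)$, with a constant depending only on an upper bound for $n$. The symbols $\lesssim$ and $\approx$ hide such errors. By Fano's inequality, a $0$-Nash pair satisfies these hypotheses for arbitrarily small $\gamma$, so this completes Theorem 2.

In this section $F_\ell(t)=H(X_\ell[t])$. We extend it by zero for $t<0$ and by $F_\ell(n)+t-n$ for $t>n$.

### A. Bounds for all secure codes

Put $m=\max\{1,n-2\}$. The variable $Y_2[n-1]$ is a function of $X_2[n-1]$ and $X_1[m]$, while $Y_1[1]=X_1[1]$. Hence
$$
H(Y_2\mid W_1)\le1+F_2(n-1)+H(X_1[m]\mid W_1),
$$
$$
H(Y_1\mid W_1)\ge H(X_1[1]\mid W_1)+F_2(n-1).
$$
Subtracting, and using the first two hypotheses, gives
$$
r_1+H(Y_2)-H(Y_1)\lesssim1+H(X_1[m]\mid X_1[1],W_1)\lesssim1+\min\{F_1(m)-F_1(1),\ F_1(n)-r_1\}. \tag{12}
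$$
The last step uses $I(W_1;X_1)\ge I(W_1;Y_1)$.

Add the first bound in (12) to its mirror image. Combine the second with $r_2\lesssim H(Y_2)-F_1(n-1)\le H(Y_2)-F_1(n)+1$. The results are
$$
r_1+r_2\lesssim2m,\qquad 2r_1+r_2\lesssim n+2. \tag{13}
$$
With their mirror images, these give the known sum bounds of [5], [6]. They do not use the equilibrium hypothesis.

### B. Every equilibrium fills both receivers

Let $D_\ell(t)=t-H(Y_\ell[t])$, with $D_\ell(t)=D_\ell(n)$ for $t>n$. This function is nondecreasing, and $D_\ell(0)=0$. Let $T_t$ be independent of everything else, zero on the first $bt$ levels, and uniform on the rest.

User 1 may deviate to the input $X_1+T_t$, with $A=(W_1,T_t)$. The two mutual informations in (4) become
$$
I(W_1;Y_1)+D_1(n)-D_1(t)\quad\text{and}\quad I(W_1;Y_2)+D_2(n)-D_2(t+1).
$$
The hypotheses give $D_1(n)-D_1(t)\le D_2(n)-D_2(t+1)+3\gamma$. Adding the corresponding inequality for user 2 yields
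$$
D_1(t+1)+D_2(t+1)\le D_1(t)+D_2(t)+6\gamma .
$$
Iterating from $t=0$ gives $D_1(n)+D_2(n)\le6\lceil n\rceil\gamma$. Thus $H(Y_\ell)\approx n$ and $F_\ell(1)\approx1$, and (12) becomes
$$
r_1\lesssim F_1(m),\qquad 2r_1\lesssim F_1(n+1). \tag{14}
$$

### C. Deviations on an interval of levels

Put $w(t)=F_1(t+1)-F_1(t-1)$. At every depth,
$$
H(T_t+SX_1)=F_1(t-1)+n-t,\qquad H(X_1+ST_t)=F_1(t+1)+n-t-1 .
$$
For $s\le t$, let user 2 send $T_s$, with $A=T_s[t]$. Given $A$, this input is a translate of $T_t$. So (4) gives
$$
w(t)-w(s)\le\beta(X_1)\lesssim r_2\qquad(0\le s\le t\le n). \tag{15}
$$

*The lower bound in (3).* Let $k=\lceil n/2\rceil-1$, $t_0=\max\{0,n-2k-1\}$ and $t_1=\min\{1,n-2k\}$. Then $t_1-t_0=\operatorname{dist}(n,2\mathbb Z)$. For depths $t\in[t_0,t_1]$, telescoping gives
$$
\sum_{i=0}^kw(t+2i)=F_1(t+2k+1)=F_1(n)+t+2k+1-n .
$$
The $k+1$ differences $w(t_1+2i)-w(t_0+2i)$ therefore sum to $t_1-t_0$. One of them is at least $L(n)$, and (15) gives $L(n)\lesssim r_2$.

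*The upper bound in (3).* If $n\le3$, then (14) gives $r_1\lesssim1$. If $n>3$ and $r_2\ge1$, then (13) and (14) give $r_1\lesssim U_n(r_2)$.

Suppose finally that $n>3$ and $r_2\le1$. Since $w(0)\le1$, (15) gives $w(t)\lesssim1+r_2$ at every depth. In particular $F_1(t)\lesssim\min\{t,1+r_2\}$ on $[0,2]$. Advancing in steps of two gives
$$
F_1(t)\lesssim G_{r_2}(t)\qquad(0\le t\le n+1).
$$
Also $w(n)-w(n-1)=1-F_1(n-1)+F_1(n-2)$. So (15) gives
$$
F_1(n-2)\lesssim G_{r_2}(n-1)-1+r_2=G_{r_2}(n+1)-2 .
$$
Inserting these bounds in (14) yields all three terms of $U_n(r_2)$. Exchanging the users completes the converse. ∎

## VI. The Gaussian Channel

We compare (1) with (2) through digit expansions, in the spirit of [13]. Information is again measured in nats, and implied constants may depend on $\alpha$.

If $\alpha$ is rational, write $n=a/b$ in lowest terms. Otherwise take $b=\lceil\sqrt{\log P}\rceil$ and $a=\lfloor bn\rfloor$. Put
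$$
\Delta=g^{-1/b},\qquad \omega=\sqrt P\,\Delta^{-a}=\Delta^{bn-a}\ge1 .
$$
Then $a\ge2b$, $a+\log\omega=O(\Gamma)$, and $\zeta:=n-a/b=O(\Gamma/\log P)$. Since $\Delta\to\infty$, we can choose a prime $p\in[\Delta/20,\Delta/10]$.

Let $\mathbb V\subseteq\mathbb F_p^N$ be a subspace of index $e^{O(N)}$, so that
$$\log Q=N\big(\log(1/g)-O(\Gamma)\big).$$
Represent the levels $X_{(k)}$ of $X\in\mathbb V^a$ by vectors in $\{0,\dots,p-1\}^N$, and modulate by
$$
\mu(X)=\sqrt P\sum_{k=1}^aX_{(k)}\Delta^{-k}.
$$
This signal meets the power constraint.

**Lemma 4.** There is a map $\delta:\mathbb R^N\to\mathbb V^a$, with $\delta(\mu(X))=X$, that has the following property. Let $\mathbf x_1,\mathbf x_2$ meet the power constraint, let $A$ be finite-valued, and let $(A,\mathbf x_1,\mathbf x_2)$ be independent of the noise. If $Y_1,Y_2$ are the outputs of (2) for $X_\ell=\delta(\mathbf x_\ell)$, then
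$$
|I(A;\mathbf y_\ell)-I(A;Y_\ell)|=O(N\Gamma).
$$

*Proof.* Expand each coordinate greedily in base $\Delta$:
$$
\mathbf x_\ell/\sqrt P=\mathbf d_{\ell,0}+\sum_{k\ge1}\mathbf d_{\ell,k}\Delta^{-k}.
$$
Here $\mathbf d_{\ell,0}$ is the integer part, the other digits lie in $\{0,\dots,\lfloor\Delta\rfloor\}$, and the remainder after digit $k$ lies in $[0,\Delta^{-k})$. Fix a linear projection $\Pi$ of $\mathbb F_p^N$ onto $\mathbb V$. Let level $k$ of $\delta(\mathbf x_\ell)$ be $\Pi(\mathbf d_{\ell,k}\bmod p)$. Then $\delta(\mu(X))=X$.

By the power constraint, $\Omega=(\mathbf d_{1,0},\mathbf d_{2,0})$ has entropy $O(N)$. For $1\le k\le a$, put $\mathbf s_k=\mathbf d_{1,k}+\mathbf d_{2,k-b}$, omitting the second term when $k\le b$. Level $k$ of $Y_1$ is $\Pi(\mathbf s_k\bmod p)$, and
$$
\mathbf y_1=\sqrt P\Big(\mathbf d_{1,0}+g\mathbf d_{2,0}+\sum_{k=1}^a\mathbf s_k\Delta^{-k}\Big)+\mathbf e+\mathbf z_1,\qquad \mathbf e\in[0,2\omega)^N. \tag{16}
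$$

Given $Y_1$, each $\mathbf s_k$ has at most $(p^N/|\mathbb V|)(2\Delta/p+1)^N=e^{O(N)}$ possible values. Also $I(A;\mathbf y_1\mid\mathbf s,\Omega)\le\frac N2\log(1+4\omega^2)$. Hence $I(A;\mathbf y_1)\le I(A;Y_1)+O(N\Gamma)$.

Conversely, reveal $\mathbf y_1$, $\Omega$ and $\lfloor\mathbf z_1\rfloor$, the last of which has entropy $O(N)$. Each coordinate of $\sum_k\mathbf s_k\Delta^{-k}$ then lies in a known interval of length $3\Delta^{-a}$. The digits after the $k$th contribute at most $3\Delta^{-k}$. So, given the preceding digits, each digit has at most seven possible values. Thus $H(Y_1\mid\mathbf y_1)=O(aN)$, which gives the reverse inequality. Receiver 2 is symmetric. ∎

*Proof of Theorem 1(a).* Take $\mathbb V=\mathbb F_p^N$ and apply $\delta$ to the inputs of the equilibrium codes. Any deterministic deviation $(A,T)$ gives a Gaussian deviation $(A,\mu(T))$ with finite input alphabet. By wiretap coding [14], the latter achieves the difference of its two mutual informations.

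Lemma 4 and Fano's inequality therefore give the hypotheses of Section V with $\gamma=O((\eta+\Gamma)/\log P)$. We obtain (3) with $a/b$ in place of $n$, and restoring $n$ costs at most $\zeta$. ∎

*Proof of Theorem 1(b).* Replace $r_\ell$ by $\max\{r_\ell,L(a/b)\}$ if $r_\ell\le1$, and by $\max\{1,r_\ell-\zeta\}$ otherwise. Each coordinate moves by at most $\zeta$. By the monotonicity and Lipschitz properties of $U_n$, the new point lies in $\mathcal N(a/b)$.

We choose $\mathbb V$ so that each Gaussian receiver can recover its deterministic output, as in compute-and-forward [17]. Let $\mathcal E$ be the set of integer arrays $(\mathbf u_1,\dots,\mathbf u_a)$ with entries in $[-2p,2p]$ and
$$\Big\|\sqrt P\sum_k\mathbf u_k\Delta^{-k}\Big\|\le8\omega\sqrt N.$$
Distinct arrays give points at distance at least $\omega(1-4p/(\Delta-1))\ge\omega/2$ in the maximum norm. A volume count gives $|\mathcal E|=e^{O(N)}$.

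By a union bound over random parity checks, some subspace $\mathbb V$ of index at most $pa|\mathcal E|$ contains none of the nonzero vectors $\mathbf u_k\bmod p$ arising from $\mathcal E$. For large $N$, this index is $e^{O(N)}$.

Send the inputs of Section IV through $\mu$. In (16) we then have $\Omega=0$, and $\|\mathbf e+\mathbf z_1\|\le4\omega\sqrt N$ except with probability exponentially small in $N$. The receiver seeks an array with entries in $[0,2p-2]$ and residues in $\mathbb V$ whose signal point is within that distance of $\mathbf y_1$. Any two such arrays differ by an element of $\mathcal E$, so they agree modulo $p$. The receiver thus recovers $Y_1$, and likewise for receiver 2.

By Lemma 4, bound (9) and its mirror image hold for the Gaussian outputs with a loss of $O(\Gamma)$ per channel use. Hash $B=N$ copies as in Section IV-D. All $N$ copies are decoded correctly with probability tending to one. This gives reliable and secure codes of rates $(r_\ell\log(1/g)-O(\Gamma))^+$.

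Finally, consider any deviation spanning many blocks. Apply Lemma 4 to the whole span, with the corresponding power of $\mathbb V$ and with $A$ the deviator's message. Fano's inequality, (4) and Section IV-E bound its secure rate by $r_\ell\log(1/g)+O(\Gamma)$. The pair is therefore $O(\Gamma)$-Nash. ∎

## VII. Conclusion

We determined which secure GDoF pairs of the symmetric Gaussian interference channel survive selfish behavior in the weak and moderately weak regimes. The mutual protection used in [1] can be made self-enforcing with no loss in sum GDoF. The same channel also has much poorer equilibria, including ones with zero GDoF whenever $1/(1-\alpha)$ is an even integer.

The Gaussian converse covers exact equilibria, but the construction needs the tolerance stated in Theorem 1. Removing that tolerance and treating unequal link strengths remain open here.
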